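# Limits of Global Variable Selection for Nonparametric Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider data from $y_{k+1}=f(y_k,\cdots,y_{k+1-p},u_k,\cdots,u_{k+1-q})+\varepsilon_{k+1}$, with $f(\cdot)$ and the noise law unknown. Ren, Zhao and Gao identify the variables contributing at one point and leave global selection open. We show that global selection is impossible under their assumptions. If $p\ge2$, no algorithm consistently decides whether $f(\cdot)$ depends on $y_{k-1}$. If $p\ge1$ and $q\ge2$, the same holds for $u_{k-1}$. The examples have bounded $f(\cdot)$, iid Gaussian inputs and a smooth positive noise density. Conversely, let $p\ge1$ and let the noise be independent of the current regressor. Let the regressors be stationary and summably $\phi$-mixing, with a density locally bounded away from zero on an open convex support. We give an algorithm that is strongly consistent if $f(\cdot)$ is continuous, $f(\cdot)$ is Hölder at a single unknown point, and the density is bounded. For the orders in the examples, deleting any one of these three conditions makes every algorithm inconsistent.**

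## I. INTRODUCTION

Nonparametric identification deteriorates quickly as the number of regressors grows, so one wants to discard those that play no role. We study this task for the nonlinear autoregressive system with exogenous inputs
$$y_{k+1}=f(\varphi_k)+\varepsilon_{k+1},\qquad \varphi_k=[y_k,\cdots,y_{k+1-p},u_k,\cdots,u_{k+1-q}]^T. \tag{1}$$

Ren, Zhao and Gao [1] threshold a local linear estimate and recover, with probability one, the nonzero entries of $\nabla f(\varphi^*)$ at a given point $\varphi^*$. They assume smoothness only at that point, and they propose global selection as a topic for further work. Local orders are treated in [2]. Global methods such as [3][4][5] impose smoothness throughout the region of interest.

The closest negative results concern conditional independence for iid data. Shah and Peters [6] showed that a test with uniformly valid level has no nontrivial power. Boeken et al. [7] ruled out pointwise consistent finite-precision tests, and restored consistency under equicontinuity. Sutherland [8] ruled out pointwise consistent tests over all absolutely continuous laws with bounded support, which answers a question of [9] for coordinate selection.

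These theorems range over general joint laws and do not settle the matter for (1). Here every conditional law of the output is a shift of one noise law. Moreover, once the input law is fixed, the regressor law is generated by the same $f(\cdot)$ and the same noise.

This paper makes two contributions. First, we show that consistent global selection is impossible within this rigid model, on each of three classes of systems with Gaussian inputs (Theorem 1). One class satisfies all the system assumptions of [1]. In another, $f(\cdot)$ is bounded and uniformly continuous. In the third, $f(\cdot)$ is infinitely differentiable but the regressor density may be unbounded. Second, we show that each class lacks just one of three conditions which, for mixing regressors with a locally positive density on a convex support, together give strong consistency (Theorem 2). Beyond continuity, only a Hölder condition at one unknown point is required of $f(\cdot)$.

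Several ideas are borrowed. Hiding one variable in the low-order digits of another comes from [6]. Diagonal and category arguments against consistent tests appear in [7][10][11], and our comparison of two statistics follows the principle behind the $F_\sigma$ criterion of [10]. We also use kernel mean embeddings [12] and the fact that knowledge of the noise level permits observable error bounds, as in [13]. The main new step is to carry hidden digits through additive iid noise so that the imitated system again has exactly additive iid noise.

Section II states the problem and the algorithm. Section III proves the two theorems. Section IV gives a companion example for local selection, and Section V concludes. The lemmas are proved in the Appendix.

## II. GLOBAL VARIABLE SELECTION ALGORITHM

Set $d\triangleq p+q$. Denote the stationary law of $\varphi_k$ by $\Pi$ and its probability density function (pdf) by $\pi(\cdot)$.

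*Definition 1:* The $j$-th variable is *redundant* if $f(\varphi_k)$ is almost surely equal to a measurable function of the other entries of $\varphi_k$. Otherwise it *contributes*. A *selector* is a sequence of measurable, possibly randomized, maps from $\{\varphi_k,y_{k+1}\}_{k=1}^N$ to subsets of $\{1,\cdots,d\}$. It is *consistent* on a class if, for each fixed system in the class, it returns the contributing set with probability tending to one.

**Algorithm 1** Global Variable Selection

**Initialization:** Let $M$ be the largest power of two not exceeding $N\ge2$. Tile $\mathbb R^d$ by a grid of half-open cubes (*cells*) of side $b=M^{-1/(8d)}$. A *$j$-column* consists of all cells with the same projection on the coordinates other than $j$. Let $\Phi(y)\triangleq1_{[y,y+1]}\in L^2(\mathbb R)$.

**Step 1. Cell means and error balls.** Compute
$$\hat\Pi(B)=\frac1M\sum_{k=1}^M1_B(\varphi_k),\qquad \hat\mu(B)=\frac1{M\hat\Pi(B)}\sum_{k=1}^M1_B(\varphi_k)\Phi(y_{k+1}), \tag{2}$$
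retaining only the cells with $\hat\Pi(B)\ge b^{2d}$. If there are none, return the empty set. Otherwise put
$$\hat\Delta(B)=\max_{B'}\|\hat\mu(B')\|^2-\|\hat\mu(B)\|^2+\frac1{\log M}, \tag{3}$$
and let $O(B)\subset L^2(\mathbb R)$ be the closed ball with center $\hat\mu(B)$ and radius $(2\hat\Delta(B))^{1/2}$.

**Step 2. Decision numbers.** For $j=1,\cdots,d$ define
$$S_j=\max_{\mathcal A}\sum_{B\in\mathcal A}\frac{\hat\Pi(B)}{b^d},\qquad D_j=\sum_{\mathcal L}\ \min_{z\in L^2}\sum_{B\in\mathcal L}\hat\Pi(B)\|\hat\mu(B)-z\|^2. \tag{4}$$
Here $\mathcal L$ ranges over the $j$-columns, and $\mathcal A$ over families of retained cells that lie in one $j$-column and have pairwise disjoint balls. Select variable $j$ if $Q_j\triangleq S_jD_j\ge1$.

*Remark 1:* For a redundant variable, $D_j\to0$ at an unknown speed and $S_j$ stays bounded. For a contributing variable, $S_j\to\infty$ at an unknown speed and $D_j$ stays away from zero. The product separates the two cases without knowledge of either speed. We make no claim of computational efficiency.

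## III. THEORETICAL LIMITS OF VARIABLE SELECTION

The system assumptions of [1] are as follows, in their original numbering. Their A1) concerns only the tuning of the estimator.

A2) The noise is iid, centered and square integrable, with a positive, uniformly continuous pdf, and $\varepsilon_{k+1}$ is independent of $\varphi_k$.

A3) $\{\varphi_k\}$ is stationary and geometrically $\phi$-mixing. Its pdf is bounded, and is continuous and positive at $\varphi^*$.

A4) $f(\cdot)$ is measurable, of polynomial growth, and continuous at $\varphi^*$.

A5) The second derivatives of $f(\cdot)$ and $\pi(\cdot)$ exist near $\varphi^*$ and are continuous at $\varphi^*$.

For the global problem we use the following conditions.

B1) $p\ge1$, and $\varepsilon_{k+1}$ is independent of $\varphi_k$. The sequence $\{\varphi_k\}$ is stationary and $\phi$-mixing with summable coefficients. Its pdf vanishes outside an open convex set $\mathcal X$ and is bounded away from zero on compact subsets of $\mathcal X$.

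B2) $f(\cdot)$ is continuous on $\mathcal X$.

B3) For some unknown $x^\circ\in\mathcal X$ and $\alpha\in(0,1]$, $f(x)-f(x^\circ)=O(\|x-x^\circ\|^\alpha)$ as $x\to x^\circ$.

B4) $\pi(\cdot)$ is bounded.

We now describe the examples. Let $\gamma$ be the standard Gaussian pdf. A system $\Sigma=(f,\nu)$ is *admissible* if $|f|\le1$, the noise is iid with a pdf $\nu$ satisfying $\nu\ge\gamma(3)$ on $[-2,2]$, and the inputs are iid with pdf $\gamma$ and independent of the noise. It is observed in its stationary regime.

We consider three classes of admissible systems. In all three, $\nu$ is even, positive and $C^\infty$, with finite moments of all orders.

- $\mathcal C_a$: $\nu$ vanishes at infinity. Every bounded box splits into finitely many boxes on which $f$ is constant, and $f$ is unchanged when any one coordinate moves within $[-3,3]$.
- $\mathcal C_b$: $\nu$ vanishes at infinity and $f$ is uniformly continuous.
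- $\mathcal C_c$: $f$ is $C^\infty$.

Two cases are treated together:

- (Y) $p\ge2$, $q\ge0$, with $v_k=y_k$, $z_k=y_k$ and $r=1$;
- (U) $p\ge1$, $q\ge2$, with $v_k=u_k$, $z_k=(y_k,u_k)$ and $r=2$.

A system is *first-order* if $f(\varphi_k)=g(z_k)$, and we then write it as $(g,\nu)$. It is *second-order* if $f(\varphi_k)$ is a function of $(z_k,v_{k-1})$ and $v_{k-1}$ contributes. For a given selector, $P_N(\Sigma)$ denotes the probability that $v_{k-1}$ is selected from $N$ observations.

*Lemma 1:* There are $c>0$ and $\rho\in(0,1)$, depending only on $p,q$, such that the following hold.

(i) For each admissible system, the chain $\{\varphi_k\}$ has a unique stationary law. From any initial value it is within $c\rho^\ell$ of that law in total variation after $\ell$ steps.

(ii) Let $(y_k,u_k,m_k)$ be stationary and adapted to $\{\mathscr F_k\}$, with $y_{k+1}=m_k+\tilde\varepsilon_{k+1}$. Suppose that $(\tilde\varepsilon_{k+1},u_{k+1})$ is independent of $\mathscr F_k$ with pdf $\tilde\nu\otimes\gamma$. For every admissible $(f,\nu)$ and every $\ell$, the selection probability under this process differs from $P_N(f,\nu)$ by at most
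$$c\rho^\ell+(N+\ell)\,E\|\tilde\nu(\cdot-m_0)-\nu(\cdot-f(\varphi_0))\|_1. \tag{5}$$
In particular, for admissible systems, $P_N(f_n,\nu_n)\to P_N(f,\nu)$ if $f_n\to f$ almost everywhere and $\nu_n\to\nu$ in $L^1$.

(iii) Suppose that the $\Sigma_n$ are admissible, $\nu_n\le C\gamma$ for a fixed $C$, and the laws of the $N$ observations converge weakly. Then $P_N(\Sigma_n)$ tends to the selection probability under the limit law.

*Lemma 2:* All three classes satisfy B1) with $\mathcal X=\mathbb R^d$. In addition:

| Class | Assumptions of [1] | Global conditions |
|---|---|---|
| $\mathcal C_a$ | A2)–A5) at $\varphi^*=0$ | B3), B4) |
| $\mathcal C_b$ | A2)–A4) at every $\varphi^*$ | B2), B4) |
| $\mathcal C_c$ | A4) at every $\varphi^*$ | B2), B3) |

*Proof:* See Appendices A and B. ∎

Fix one of the classes and call it $\mathcal C$. For $R\ge3$, a first-order system $(g,\nu)\in\mathcal C$ is *$R$-simple* if $\nu=\gamma$ both on $[-3,3]$ and outside $[-R,R]$, and

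- for $\mathcal C_a$ and $\mathcal C_b$, $\nu\le3\gamma$;
- for $\mathcal C_a$, $g(z)=g_1(y)+g_2(v)$, where $g_1,g_2$ are rational-valued step functions with finitely many steps, vanishing on $[-3,3]$;
- for $\mathcal C_b$ and $\mathcal C_c$, $g$ is $C^\infty$ and supported in $[-R,R]^r$.

The next lemma is the core of the paper. It is essential that $\Sigma'$ is fixed before the data length.

*Lemma 3:* Let $(g,\nu)$ be $R$-simple, and let $\delta>0$ satisfy $\|g\|_\infty+\delta\le1$. There is a second-order system $\Sigma'\in\mathcal C$ with the following property. For every selector, every $N$ and every $\eta>0$, there is an $\tilde R$-simple system $(\tilde g,\tilde\nu)$, with $\tilde R\ge R+1$, such that
$$|P_N(\tilde g,\tilde\nu)-P_N(\Sigma')|<\eta,\qquad \|\tilde g-g\|_\infty+\|\tilde\nu-\nu\|_1<\delta. \tag{6}$$
The pdf $\tilde\nu$ arises from $\nu$ by redistributing mass inside $I$ and inside $-I$, for an interval $I\subset(R,\tilde R)$ of length 3. For $\mathcal C_a$ and $\mathcal C_c$, also $\tilde g=g$ on $[-R,R]^r$.

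*Proof:* See Appendix C. ∎

*Theorem 1:* Assume (Y) or (U), and let $\mathcal C$ be $\mathcal C_a$, $\mathcal C_b$ or $\mathcal C_c$. For every selector there is a first-order system $\Sigma_\infty\in\mathcal C$ such that
$$\limsup_{N\to\infty}P_N(\Sigma_\infty)\ \ge\ \inf_{\Sigma'\in\mathcal C\text{ second-order}}\ \limsup_{N\to\infty}P_N(\Sigma'). \tag{7}$$
In particular, no selector is consistent on $\mathcal C$.

*Proof:* Denote the right side of (7) by $\beta$. Measure distances between first-order systems as in the second part of (6). Start from the 3-simple system $\Sigma_0=(0,\gamma)$, with $N_0=0$ and $\eta_0=1/2$.

At stage $i\ge1$, apply Lemma 3 to $\Sigma_{i-1}$ with $\delta_i=2^{-i}\min_{l<i}\eta_l$, and obtain a second-order system $\Sigma_i'$. Choose $N_i>N_{i-1}$ with $P_{N_i}(\Sigma_i')>\beta-1/i$. Lemma 3 then gives an $R_i$-simple system $\Sigma_i$, within $\delta_i$ of $\Sigma_{i-1}$, with $P_{N_i}(\Sigma_i)>\beta-1/i$. By Lemma 1(ii), there is $\eta_i>0$ such that this inequality holds for every admissible first-order system within $\eta_i$ of $\Sigma_i$. The induction can continue because $\sum_i\delta_i\le1/2$.

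Since $\sum_{l>i}\delta_l\le\eta_i$, the systems converge to an admissible $\Sigma_\infty=(g_\infty,\nu_\infty)$ with $P_{N_i}(\Sigma_\infty)>\beta-1/i$ for all $i$. This gives (7), provided that $\Sigma_\infty\in\mathcal C$.

As $R_i\to\infty$, the noise pdf changes only finitely often on each bounded interval. Thus $\nu_\infty$ is even, positive and $C^\infty$. Mass is moved only inside disjoint intervals of length 3, so all moments are finite. For $\mathcal C_a$ and $\mathcal C_b$ we have $\nu_\infty\le3\gamma$.

For $\mathcal C_a$ and $\mathcal C_c$, the function $g_\infty$ agrees on each bounded set with the function of a finite stage, so it has the required form. For $\mathcal C_b$ it is a uniform limit of compactly supported continuous functions, hence uniformly continuous.

Finally, a consistent selector would make the two sides of (7) equal to 0 and 1. ∎

*Remark 2:* By Lemma 2, the local theorem of [1] has no global counterpart under A2)–A5), even for convergence in probability. Case (Y) with $q=0$ shows that the order of a nonlinear autoregression with bounded, uniformly continuous $f(\cdot)$ and unknown smooth noise density cannot be estimated consistently, even if it is known to be at most two.

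We turn to Algorithm 1. Put $\zeta(t)\triangleq E\Phi(t+\varepsilon_1)$ and
$$Z(x)\triangleq\zeta(f(x))=E[\Phi(y_{k+1})\mid\varphi_k=x].$$
The function $\zeta(t)$ is the translate by $t$ of the nonzero element $\zeta(0)\in L^2(\mathbb R)$. Hence $\zeta$ is injective and has constant norm $\sigma\le1$. By Jensen's inequality, $\|\zeta(t)-\zeta(t')\|^2\le2|t-t'|$.

With $\mu(B)\triangleq E[Z(\varphi_k)\mid\varphi_k\in B]$, the constant norm gives
$$\Delta(B)\triangleq E\big[\|Z(\varphi_k)-\mu(B)\|^2\mid\varphi_k\in B\big]=\sigma^2-\|\mu(B)\|^2. \tag{8}$$
One Hölder point reveals $\sigma$ at a polynomial rate. By (8), the oscillation of $Z$ inside every other cell then becomes observable.

*Lemma 4:* Under B1)–B3), the following hold with probability one.

(i) For all large $M$, every retained cell satisfies $\hat\Pi(B)\le2\Pi(B)$ and $\Pi\{x\in B:Z(x)\in O(B)\}\ge\Pi(B)/2$.

(ii) For each compact $K\subset\mathcal X$ there is $c_K>0$ such that, for all large $M$, every cell meeting $K$ lies in $\mathcal X$, is retained, and has $\hat\Pi(B)\ge c_Kb^d$. Uniformly over these cells, $\hat\Delta(B)\to0$ and $\sup_{x\in B}\|Z(x)-\hat\mu(B)\|\to0$.

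*Proof:* See Appendix D. ∎

*Theorem 2:* Under B1)–B4), with probability one Algorithm 1 returns exactly the contributing variables for all large $N$. In cases (Y) and (U), if any one of B2), B3), B4) is deleted, no selector is consistent under the remaining conditions.

*Proof:* The second statement follows from Theorem 1 and Lemma 2. For the first, fix a sample path on which Lemma 4 holds. By B1), B2) and Fubini's theorem, variable $j$ contributes if and only if $f(x)\ne f(x')$ for some $x,x'\in\mathcal X$ differing only in coordinate $j$.

*Suppose that $j$ is redundant.* Then $Z(x)=G(x_{-j})$ on $\mathcal X$, where $x_{-j}$ omits the $j$-th coordinate. For a family $\mathcal A$ in (4), let $E_B$ be the part of the base of its column on which $G$ is defined and lies in $O(B)$. These sets are disjoint, so their volumes sum to at most $b^{d-1}$. Lemma 4(i) gives
$$\hat\Pi(B)/4\le\Pi(B)/2\le\|\pi\|_\infty\,b\,\mathrm{vol}(E_B).$$
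Therefore $S_j\le4\|\pi\|_\infty$.

Next take a compact $K\subset\mathcal X$ with $\Pi(K)\ge1-\delta$. Within one column, $Z$ has the same value at the centers of all cells meeting $K$. Use this value for $z$ in (4), and use $z=0$ in columns missing $K$. The cells meeting $K$ contribute $o(1)$ by Lemma 4(ii). The others contribute at most $8\delta$ by Lemma 4(i). As $\delta$ is arbitrary, $D_j\to0$ and hence $Q_j\to0$.

*Suppose that $j$ contributes.* Let $K$ be the segment joining $x$ and $x'$ as above. By continuity of $f$ and injectivity of $\zeta$, the function $Z$ takes infinitely many values on $K$. Choose $m$ points of $K$ with distinct values. Their cells lie in one $j$-column and, by Lemma 4(ii), eventually have disjoint balls. Thus $\liminf S_j\ge c_Km$ for every $m$, and $S_j\to\infty$.

Write $\|Z(x)-Z(x')\|=4\delta>0$. Take closed cubes $U,U'\subset\mathcal X$ of the same side $a$, centered at $x,x'$, on which $Z$ is within $\delta/2$ of its central value. Eventually $\hat\mu(B)$ is within $\delta$ of $Z(x)$ for all cells meeting $U$, and within $\delta$ of $Z(x')$ for all cells meeting $U'$.

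Every $z$ is at distance at least $2\delta$ from $Z(x)$ or from $Z(x')$. At least $(a/b)^{d-1}$ columns meet $U$, and each contains at least $a/b$ cells meeting each cube. Hence $D_j\ge c_{U\cup U'}\,a^d\delta^2$ for large $M$, and $Q_j\to\infty$. ∎

## IV. AN EXAMPLE FOR LOCAL SELECTION

Global selection is not always harder than local selection. Consider the admissible systems
$$y_{k+1}=g(y_{k+1-p})+\varepsilon_{k+1},\qquad g\in C^1(\mathbb R),\quad |g|\le1,\quad\nu=\gamma, \tag{9}$$
with $p\ge1$. By formula (10) below, $\pi(\cdot)$ is a Gaussian location mixture with bounded means. These systems therefore satisfy B1)–B4), so Algorithm 1 is strongly consistent. They also satisfy A2)–A5), except for the second derivatives of $f(\cdot)$.

*Proposition 1:* No procedure consistently decides whether $g'(0)=0$ on the class (9).

*Proof:* Let $P_N$ now be the probability of declaring $g'(0)\ne0$. Lemma 1 applies unchanged. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi'(0)=1$. If $g'(0)=0$ and $s>0$, then $g+s\chi$ has nonzero derivative at 0. It is the uniform limit of
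$$g_n(y)=g(y)+s\chi(y)-\frac sn\chi(ny),$$
where $g_n'(0)=0$ and $\|g_n-g\|_{C^1}\le2s\|\chi\|_{C^1}$. By Lemma 1(ii), taking $s$ small gives (6) with the $C^1$ distance. The induction in Theorem 1 then converges in $C^1$ to a function with zero derivative at 0 for which the analogue of (7) holds. ∎

Thus the second derivatives of $f(\cdot)$ in [1] cannot be replaced by a merely continuous gradient, whatever algorithm is used.

## V. CONCLUSION

In cases (Y) and (U), the assumptions under which [1] solves local selection admit no consistent global selector. Under B1), global selection is possible given continuity, one Hölder point and a bounded regressor density, and in those cases none of the three can be deleted.

The results are asymptotic. We do not bound the times $N_i$ at which a selector fails, or the time at which Algorithm 1 settles. It would be useful to know which weaker features of the lag set remain identifiable on $\mathcal C_b$.

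## APPENDIX

### A. Proof of Lemma 1

(i) Given the past, $(y_{k+1},u_{k+1})$ has pdf at least $\gamma(3)1_{[-1,1]}(y)\gamma(u)$. After $\max(p,q)$ steps every entry of the regressor has been renewed. Hence Doeblin's condition holds with constant $(2\gamma(3))^{\max(p,q)}$, which proves (i).

(ii) Run $(f,\nu)$ from the value $\varphi_{1-\ell}$ of the given process, with the same inputs. Couple the next outputs maximally as long as the two paths agree. The probability of a disagreement within $N+\ell$ steps is at most the second term of (5), and (i) gives the first term.

For the last assertion, take the stationary process of $(f,\nu)$ as the given process and compare it with $(f_n,\nu_n)$. Its regressor has a density, and translation is continuous in $L^1$. So the expectation in (5) tends to zero by dominated convergence. Now let $\ell\to\infty$.

(iii) Regard the data as the vector of the distinct outputs and inputs observed. Its pdf is at most the integrable function
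$$\Psi=\prod_iC\sup_{|t|\le1}\gamma(y_i-t)\ \prod_l\gamma(u_l).$$
The weak limit obeys the same bound. The conditional selection probability given the data can be approximated in $L^1(\Psi\,dx)$ by bounded continuous functions, and the claim follows. ∎

### B. Proof of Lemma 2

Geometric $\phi$-mixing follows from Lemma 1(i) and the Markov property. Run (1) from the stationary value $\varphi_{k-\max(p,q)}$, overwriting each entry of $\varphi_k$, when it is generated, by the corresponding entry of $x$. Let $m_i(x)\in[-1,1]$ be the resulting random value of $f(\varphi_{k-i})$. Multiplying the transition densities and integrating out the remaining variables gives
$$\pi(x)=\prod_{l=p+1}^{d}\gamma(x_l)\cdot E\prod_{i=1}^p\nu\big(x_i-m_i(x)\big). \tag{10}$$

Since $\nu$ is positive and continuous, $\pi$ is locally bounded away from zero. If $\nu$ vanishes at infinity, then $\nu$ is bounded and uniformly continuous, which gives A2) and B4). If $f$ is continuous, so is each $m_i$, and $\pi$ is continuous by dominated convergence.

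In $\mathcal C_a$, both $f$ and the $m_i$ are constant in $x$ on $[-3,3]^d$. Hence $f$ and $\pi$ are $C^\infty$ near 0. The other entries of the table are immediate. ∎

### C. Proof of Lemma 3

We store $v_{k-1}$ in the fractional part of $ny_k$, for large $n$. The noise normally erases this record. It does not do so when it falls in a remote interval on which its density is a fine comb. Below, $\{t\}$ denotes the fractional part of $t$.

**1) The noise.** Enlarge $R$ so that $\int_{|x|>R}\gamma<\delta/4$. Fix a rational $s\in(0,\delta/4)$ and put
$$I=[R+2,R+5],\qquad J=[R+3,R+4].$$
Whenever the system function is bounded by one, $y_k\in J$ implies $\varepsilon_k\in I$. Fix a nonzero $C^\infty$ function $\psi:\mathbb R\to[0,1]$ supported in $J$.

For $\tau\in(0,1)$ define
$$\nu_n(x)=\begin{cases}c_n\tau^{-1}\gamma(x)\,1[\{n|x|\}<\tau],&|x|\in I,\\ \nu(x),&|x|\notin I,\end{cases} \tag{11}$$
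where $c_n$ preserves the mass of $I$. Then $\|\nu_n-\nu\|_1<\delta/2$.

Averaging over periods of length $1/n$ shows that $c_n\to1$. It also shows that, under $\nu_n$, the pair $(\varepsilon,\{n\varepsilon\})$ converges in law to $(\varepsilon,V)$. In this limit $\varepsilon$ has pdf $\nu$. Given $\varepsilon$, the variable $V$ is uniform on $(0,\tau)$ if $\varepsilon\in I$, on $(1-\tau,1)$ if $\varepsilon\in-I$, and on $(0,1)$ otherwise. For fixed $\tau$ and large $n$, we have $\nu_n\le C\gamma$ with $C$ independent of $n$.

Steps 2 and 3 construct $\Sigma'$ and measurable functions $g_n$ with $\|g_n-g\|_\infty\le s+2/n$, such that $P_N(g_n,\nu_n)$ is arbitrarily close to $P_N(\Sigma')$ for suitable arbitrarily large $n$. Step 4 restores smoothness.

**2) The classes $\mathcal C_a$ and $\mathcal C_b$.** Take $\tau=1/2$. For $\mathcal C_a$ put
$$\lambda=\tfrac12 1_J,\qquad H(y,w)=s\,1_J(y)\,1[w\ge\tfrac12],$$
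and let $\Sigma'$ have noise pdf $\nu$ and system function
$$F(\varphi_k)=g(z_k)+s\,1_J(y_k)1_J(v_{k-1}).$$
For $\mathcal C_b$ put
$$\lambda=\tfrac12\psi,\qquad H(y,w)=s\Big(w-\tfrac14-\tfrac12\,1[w>\tfrac12+\lambda(y)]\Big).$$
Here the noise pdf of $\Sigma'$ is the convolution of $\nu$ with the uniform law on $(-s/4,s/4)$, and its system function is
$$F(\varphi_k)=g(z_k)+s\min\big(\lambda(y_k),\lambda(v_{k-1})\big).$$
In each case $\Sigma'$ is a second-order member of the class. For both classes define
$$g_n(z)=\frac{\big\lfloor n\big(g(z)+H(y,\{ny\})\big)\big\rfloor+\lambda(v)}n. \tag{12}$$

Run $(g_n,\nu_n)$ from $\varphi_0=0$ and write $W_k=\{ny_k\}$. By (12),
$$y_{k+1}=g(z_k)+H(y_k,W_k)+\varepsilon_{k+1}+O(1/n),\qquad W_{k+1}=\big\{\lambda(v_k)+\{n\varepsilon_{k+1}\}\big\}.$$
On every finite time interval this process converges in law to the solution of
$$y_{k+1}=g(z_k)+H(y_k,W_k)+\varepsilon_{k+1},\qquad W_{k+1}=\{\lambda(v_k)+V_{k+1}\}, \tag{13}$$
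where $W_0=0$ and the $(\varepsilon_k,V_k)$ are iid copies of $(\varepsilon,V)$, independent of the inputs. This follows by induction from the continuous mapping theorem. Indeed, the initial value is fixed, $(z_k,W_k)$ in (13) has a density for $k\ge1$, the functions $g,H,\lambda$ are continuous almost everywhere, and $\lambda(v_k)+V_{k+1}$ is almost surely not an integer.

We claim that, from time 1 on, (13) has exactly the transition law of $\Sigma'$. Let $\mathscr G_k$ be generated by $(\varepsilon_i,V_i,u_i)_{i<k}$ and $(\varepsilon_k,u_k)$. It determines $\varphi_0,\cdots,\varphi_k$. Put
$$\xi_k=g(z_k)+H(y_k,W_k)-F(\varphi_k),\qquad\theta=\lambda(v_{k-1})\in[0,\tfrac12],$$
and condition on $\mathscr G_k$. If $y_k\in J$, then $\varepsilon_k\in I$, so $W_k$ is uniform on $(\theta,\theta+\frac12)$.

For $\mathcal C_a$ this gives $\xi_k=0$ when $y_k\in J$, and $\xi_k=0$ trivially otherwise. For $\mathcal C_b$ there are three possibilities.

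- If $y_k\notin J$, then $\lambda(y_k)=0$ and $H/s+\frac14$ almost surely equals $W_k$ modulo $\frac12$. This is uniform on $(0,\frac12)$, because $V_k$ is uniform on an interval of length $\frac12$ or 1.
- If $y_k\in J$ and $\theta\le\lambda(y_k)$, then $H/s+\frac14=W_k$ is uniform on $(\theta,\theta+\frac12)$.
- If $y_k\in J$ and $\theta>\lambda(y_k)$, the part $(\lambda(y_k)+\frac12,\theta+\frac12)$ of the range of $W_k$ is moved to $(\lambda(y_k),\theta)$. So $H/s+\frac14$ is uniform on $(\lambda(y_k),\lambda(y_k)+\frac12)$.

In all three cases $\xi_k$ is uniform on $(-s/4,s/4)$. Thus, for both classes,
$$y_{k+1}=F(\varphi_k)+(\xi_k+\varepsilon_{k+1}).$$
The term in parentheses is independent of $(\mathscr G_k,u_{k+1})$ and has the noise law of $\Sigma'$. This proves the claim.

By Lemma 1(i), the initial value is forgotten uniformly over admissible systems. Taking an observation window far from time 0, we conclude that the stationary data laws of $(g_n,\nu_n)$ converge weakly to that of $\Sigma'$. Lemma 1(iii) gives $P_N(g_n,\nu_n)\to P_N(\Sigma')$.

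**3) The class $\mathcal C_c$.** The rounding in (12) would alter $g$ on $[-R,R]^r$, which is now forbidden. We use a narrower comb instead. Let $\Sigma'=(F,\nu)$ with
$$F(\varphi_k)=g(z_k)+s\psi(y_k)\psi(v_{k-1}).$$
Fix $\kappa\in(0,1/12)$ and take $\tau=\kappa^2$.

For $a\in[\frac14,\frac12]$, the set
$$E_n=\{z:\mathrm{dist}(ng(z)-a,\mathbb Z)\le3\kappa\}$$
lies in $[-R,R]^r$. Averaging over $a$ shows that some $a=a_n$ gives $\mathrm{vol}(E_n)\le24\kappa(2R)^r$. With this $a$, and with $h(w)=\min(w/\kappa,1)\,1[w\le2\kappa]$, define
$$g_n(z)=g(z)+\frac{\lfloor ns\psi(y)h(\{ny-a\})\rfloor+(a+\kappa\psi(v))1_J(v)}n. \tag{14}$$

Consider the stationary process of $(g_n,\nu_n)$ and put $e_k=g_n(z_k)-F(\varphi_k)$. If $y_k\notin J$, then $|e_k|\le1/n$. If $y_k\in J$, then $\{n\varepsilon_k\}<\kappa^2$, and modulo one
$$ny_k\equiv ng(z_{k-1})+(a+\kappa\psi(v_{k-1}))1_J(v_{k-1})+\{n\varepsilon_k\}.$$
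We distinguish two situations.

- If $v_{k-1}\in J$, then $g(z_{k-1})=0$ and $\{ny_k-a\}=\kappa\psi(v_{k-1})+\{n\varepsilon_k\}$. Hence $h(\{ny_k-a\})$ is within $\kappa$ of $\psi(v_{k-1})$.
- If $v_{k-1}\notin J$ and $z_{k-1}\notin E_n$, then $\mathrm{dist}(ny_k-a,\mathbb Z)>2\kappa$. Hence $h(\{ny_k-a\})=0=\psi(v_{k-1})$.

It follows that $|e_k|\le2/n+\kappa+1_{E_n}(z_{k-1})$. An output in $[-R,R]$ cannot come from noise in $\pm I$, so the pdf of $z_{k-1}$ on $[-R,R]^r$ is at most $\|\nu\|_\infty$. Therefore
$$E|e_k|\le2/n+C_0\kappa,$$
with $C_0$ independent of $n$ and $\kappa$.

For fixed $\kappa$, the processes $(y_k,u_k,e_k,\varepsilon_k)_{k\in\mathbb Z}$ are tight in the product topology. Pass to a weakly convergent subsequence. Since $F$ is continuous and $e_k$ is bounded, the stationary limit satisfies
$$y_{k+1}=F(\varphi_k)+e_k+\varepsilon_{k+1},\qquad E|e_k|\le C_0\kappa.$$
Independence is preserved under weak limits. So $(\varepsilon_{k+1},u_{k+1})$ has pdf $\nu\otimes\gamma$ and is independent of the past of all four components.

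By Lemma 1(iii) and (5), along the subsequence and for every $\ell$,
$$\lim_n|P_N(g_n,\nu_n)-P_N(\Sigma')|\le c\rho^\ell+(N+\ell)\,\|d\nu/dx\|_1\,C_0\kappa.$$
The norm is finite because $\nu$ is smooth and equals $\gamma$ outside a compact set. Choosing first $\ell$ and then $\kappa$ makes the right side arbitrarily small.

**4) Smoothing.** Fix $n$ with $s+2/n<\delta/2$, $c_n<3/2$ and $|P_N(g_n,\nu_n)-P_N(\Sigma')|<\eta$.

For $\mathcal C_a$, choose $n$ also so that $ng$ and $ns$ are integer-valued. Then $g_n=g+H(y,\{ny\})+\lambda(v)/n$. This already has the required form and agrees with $g$ on $[-R,R]^r$.

For the other two classes, approximate $g_n-g$ almost everywhere by $C_c^\infty$ functions bounded by $s+2/n$. For $\mathcal C_c$ they can be chosen to vanish on $[-R,R]^r$, since $g_n-g$ vanishes on a neighborhood of that cube.

Finally, approximate $\nu_n$ in $L^1$ by even, positive, $C^\infty$ pdfs equal to $\nu$ outside $\pm I$. To obtain them, multiply $\nu_n/\gamma-1$ on $I$ by a constant slightly below one, cut it off near the endpoints, and mollify. Then correct the mass with a small multiple of a fixed bump, and reflect to $-I$. When $\tau=1/2$, the bound $3\gamma$ is preserved because $2c_n<3$.

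By Lemma 1(ii), sufficiently accurate approximations satisfy (6). They are $\tilde R$-simple for large $\tilde R$. ∎

### D. Proof of Lemma 4

Consider the Hilbert space valued variables
$$X_k=\big(1_B(\varphi_k),\,1_B(\varphi_k)\Phi(y_{k+1})\big)_B,$$
indexed by all cells. Their inner products lie in $[0,2]$. Since $p\ge1$, $X_k$ is a function of $(\varphi_k,\varphi_{k+1})$.

For $l\ge k+2$, the law of $(X_k,X_l)$ is within $\phi_{l-k-1}$ of the product law in total variation. Hence $|E\langle X_k,X_l\rangle-\|EX_1\|^2|\le2\phi_{l-k-1}$, and
$$E\Big\|\frac1M\sum_{k=1}^MX_k-EX_1\Big\|^2\le\frac CM.$$
The norm exceeds $M^{-3/8}=b^{3d}$ with probability at most $CM^{-1/4}$, which is summable over powers of two. By the Borel–Cantelli lemma, almost surely for all large $M$ and all cells,
$$|\hat\Pi(B)-\Pi(B)|\le b^{3d},\qquad\|\hat\Pi(B)\hat\mu(B)-\Pi(B)\mu(B)\|\le b^{3d}, \tag{15}$$
where a product with a zero mass is read as zero. For retained cells this yields $\hat\Pi(B)\le2\Pi(B)$ and $\|\hat\mu(B)-\mu(B)\|\le2b^d$.

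The cells meeting a compact $K\subset\mathcal X$ eventually lie in a fixed compact subset of $\mathcal X$. By B1) and (15), they satisfy $\hat\Pi(B)\ge c_Kb^d$ and are retained.

In particular, the cell $B^\circ$ containing $x^\circ$ is retained. By B3),
$$\Delta(B^\circ)\le\sup_{x\in B^\circ}\|Z(x)-Z(x^\circ)\|^2=O(b^\alpha).$$
Since $\|\mu(B)\|\le\sigma$ for every cell, (8) gives $\max_B\|\hat\mu(B)\|^2=\sigma^2+O(b^\alpha)$. Thus, uniformly over retained cells,
$$\hat\Delta(B)=\Delta(B)+\frac1{\log M}+O(b^\alpha). \tag{16}$$

As $b^\alpha\log M\to0$, for all large $M$ we obtain
$$\frac1{\Pi(B)}\int_B\|Z-\hat\mu(B)\|^2\,d\Pi=\Delta(B)+\|\hat\mu(B)-\mu(B)\|^2\le\hat\Delta(B).$$
Markov's inequality completes the proof of (i). The remaining assertions of (ii) follow from (16), the bound $\|\hat\mu(B)-\mu(B)\|\le2b^d$, and the uniform continuity of $Z$ on compact subsets of $\mathcal X$. ∎
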